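# The Power and Limits of Rehearsal Order in Continual Learning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential rehearsal fits a new task and then fits the memory of each old task in turn. Deng et al. (2025) analyzed it for a fixed order and left the design of the order open. We characterize what the best order can achieve when it may depend on the data. We study Gaussian linear regression in dimension $p\to\infty$, with i.i.d. Gaussian tasks and a memory of $\gamma p$ samples, $m$ from each task. Orders that ignore the data leave a constant excess generalization error, while joint training leaves about $1/\gamma$. We prove a sharp threshold at $m=\log\gamma/\log\log\gamma$. Below it, an order computed in polynomial time makes one sweep of sequential rehearsal match joint training, including the leading constant. Above it, every order leaves excess error at least $\gamma^{-o(1)}$, even one chosen with knowledge of the true tasks. The threshold follows from two memory bounds: to reach excess error $\varepsilon=e^{-L}$, the condition $\gamma\ge(CL)^{m+1}$ is sufficient and $\gamma>\varepsilon^2(cL/\log L)^m$ is necessary. When $m\gg\log(2+\gamma)$, all orders give nearly the same error.

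## 1. Introduction

In continual learning (CL), tasks arrive one at a time, and training on a new task can erase what was learned before. Rehearsal counters this by keeping a few samples from each old task. These samples are usually trained together with the new data. Deng et al. (2025) proposed **sequential rehearsal**, which revisits the old tasks one after another, and proved that it can be the better choice for dissimilar tasks. They revisit tasks from oldest to newest, and they name the design of a better order as an open direction.

Two considerations point to opposite answers. 1) *From the perspective of task similarity.* Existing theory ranks orders by the distances between tasks (Lin et al., 2023; Li and Hiratani, 2025). If all tasks are equally far apart, it predicts that the order is irrelevant. 2) *From the perspective of the stored data.* The learner can inspect its whole memory before choosing among $(T-1)!$ orders. One of them might make the conflicting updates cancel. This leads to the following question.

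*Question: How much error can sequential rehearsal remove by changing only the order, and when can it match joint training?*

The answer depends on the number $m$ of samples stored per task. Our contributions are as follows.

(1) We construct an order by **backward planning**. With a memory of $p\,(C\log(1/\varepsilon))^{m+1}$ samples, it steers one sweep to within squared distance $\varepsilon$ of a prescribed model near the task mean. Every task is still rehearsed once and fitted exactly.

(2) We prove a lower bound that holds **for all orders simultaneously**. It shows that the exponential dependence on $m$ is unavoidable, and that the base $\log(1/\varepsilon)$ is optimal up to a factor $O(\log\log(1/\varepsilon))$.

(3) We deduce a sharp threshold for matching joint training. We also show that for large $m$, no order is noticeably better than the default order of Deng et al. This covers their overparameterized regime.

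## 2. Related Work

**Theory of rehearsal.** Lin et al. (2023) computed the expected errors of CL in Gaussian linear models. Banayeeanzade et al. (2024), Deng et al. (2025) and He et al. (2026) added rehearsal. Their formulas treat schedules that do not depend on the samples. Karpel et al. (2026) study i.i.d. tasks, as we do, and remove the error floor of exact fitting by regularization. We keep the exact fits and change only their order.

**Theory of ordering.** Lin et al. (2023) and Li and Hiratani (2025) optimize the task order as a function of task similarity. Evron et al. (2022) study cyclic and random orders, and Tsipory et al. (2025) study greedy, data-dependent ones. These two papers assume that one model fits all the data. Our tasks conflict, so a sweep is the block Kaczmarz method on an inconsistent system, for which the standard guarantees stop at a noise floor (Needell and Tropp, 2014). For SGD, data-dependent orders can speed up optimization (Lu et al., 2022) and can empirically control the trained model (Shumailov et al., 2021). We know of no published bound, over all data-dependent orders, that identifies the role of the block size.

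**Techniques.** Our planning recursion is the Kalman (1960) update run backward in time. The bisection of a triangular matrix in Lemma A.1 is classical (Kwapień and Pełczyński, 1970), and Oswald and Zhou (2015) used triangular truncation to analyze Kaczmarz sweeps. Taking a union bound at every depth is borrowed from the study of branching processes (Bramson, 1978).

## 3. Problem Setting

We use the Gaussian model of Deng et al. (2025) and study the rehearsal sweep at time $T$. There are $N=T-1$ old tasks. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed.

**Data model.** The ground truths are $w_j^*=u+\xi_j$, with independent $\xi_j\sim\mathcal N(0,\delta^2I_p/p)$. They are asymptotically equidistant, like the tasks in the simulations of Deng et al.

**Memory.** Task $j\in[N]$ contributes $m$ samples,
$$Y_j=X_j^\top w_j^*+z_j .$$
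Here $X_j\in\mathbb R^{p\times m}$ is standard Gaussian, $z_j\sim\mathcal N(0,\sigma^2I_m)$, and all $X_j,z_j,\xi_j$ are independent. We normalize $\delta^2+\sigma^2=1$. The memory size is $M=Nm$.

We fix $m$ and $\gamma$ and let $p\to\infty$ with $M/p\to\gamma$. "With high probability" (w.h.p.) refers to this limit. Sequential rehearsal fits only $m$ samples at a time, so it is well defined for every $\gamma>0$.

**Sequential rehearsal.** Write $x=w-u$ and $g_j=Y_j-X_j^\top u$. Let $P_j$ be the orthogonal projection onto the column span of $X_j$, and let $Q_j=I-P_j$. Training to convergence on the memory of task $j$ applies the map
$$\Phi_j(x)=Q_jx+\zeta_j,\qquad \zeta_j=X_j(X_j^\top X_j)^{-1}g_j .$$
The sweep starts at the model $u+x_0$ obtained by fitting the current task. In the order $\pi$, it ends at
$$w_T=u+\Phi_{\pi(N)}\circ\cdots\circ\Phi_{\pi(1)}(x_0).$$

**Performance metrics.** The *excess error* is $\mathcal E(\pi,x_0)=\|w_T-u\|^2$. For bounded $x_0$, the generalization error satisfies
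$$\frac1T\sum_{i=1}^T\|w_T-w_i^*\|^2=\delta^2+\mathcal E(\pi,x_0)+o(1)$$
w.h.p., uniformly in $\pi$. No model has error below $\delta^2-o(1)$. Forgetting equals $\mathcal E(\pi,x_0)+o(1)$ plus a term that does not depend on $\pi$, so a change of order affects both metrics equally.

## 4. Backward Planning vs. Data-Blind Orders

**Data-blind orders.** Suppose that, given the tasks, $\pi$ and $x_0$ are independent of the memory, and that $\|x_0\|$ is bounded. The recursion of Deng et al. (2025) gives
$$\mathbb E\|\Phi_j(x)\|^2=\Big(1-\frac mp\Big)\|x\|^2+\frac mp\|\xi_j\|^2+\frac{m\sigma^2}{p-m-1}.$$
The expected excess error of every such order is therefore
$$1+(\|x_0\|^2-1)e^{-\gamma}+o(1).\tag{1}$$
For $\gamma>1$, joint training on the memory by least squares has excess error $1/(\gamma-1)+o(1)$ (Appendix D).

**Backward planning.** Given a target model $\hat w$, we choose the last task first, then the one before it, and so on. Place the origin at the target. The tasks chosen so far define an affine map $F$ with linear part $A$. For a tolerance $v>0$, define the *planning cost*
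$$V(F,v)=\min_x\Big\{\frac{\|F(x)\|^2}{v}+\|x\|^2\Big\}.\tag{2}$$
Let $y(F,v)$ be the minimizer, and put
$$\Sigma(F,v)=(I+A^\top A/v)^{-1},\qquad D(F,v)=\operatorname{tr}\Sigma(F,v).$$
A small cost means that the chosen tasks carry the nearby point $y$ almost onto the target. The number $D$ roughly counts the directions in which $y$ can move without spoiling this.

> **Algorithm 1 (Backward planning).** The inputs are a pool of tasks, a target $\hat w$ and a parameter $L\ge1$. Set $v=e^{-L}$, $K=\lceil C_1Lp/m\rceil$ and $\tau=c_2/L$. Use coordinates centered at $\hat w$.
>
> 1. Start with an empty list and $F=\mathrm{id}$.
> 2. Scan the pool until $K$ tasks are accepted or the pool runs out. With $y,\Sigma,D$ computed from $(F,v)$, accept task $j$ if
> $$\|X_j^\top(\hat w+y)-Y_j\|^2\le\tau^2m,\qquad X_j^\top\Sigma X_j\succeq\tfrac D2I,\qquad X_j^\top X_j\succeq\tfrac p2I .$$
> On acceptance, put $j$ at the front of the list and replace $F$ by $F\circ\Phi_j$.
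> 3. Output all old tasks outside the list, in any order, followed by the list.

## 5. Main Results

We first bound the memory needed for a given error. We then compare the best order with joint training and with the default order.

### 5.1 Characterization of the Required Memory

**Theorem 5.1 (Construction).** *Let $\sqrt\gamma\le\gamma_0\le\gamma$, and suppose $\lambda_0:=\gamma_0^{1/(m+1)}\ge C$. Fix a pool of tasks holding $(\gamma_0+o(1))p$ samples. Let $\hat w$ be independent of the pool's tasks and data, with $\|\hat w-u\|\le1$ w.h.p. Run Algorithm 1 with $L=c\lambda_0$. Then w.h.p. its order satisfies*
$$\|w_T-\hat w\|^2\le4e^{-L}\qquad\text{for every start with }\|x_0\|^2\le\gamma .$$

Taking $\hat w=u$ and $\gamma_0=\gamma$ shows that, for $\varepsilon\le1/2$, some order has excess error at most $\varepsilon$ once $\gamma\ge(C\log(1/\varepsilon))^{m+1}$.

**Outline of Proof of Theorem 5.1.** After $sp$ samples are planned, $A$ nearly annihilates about $sp/L$ directions. Accepting a task raises the cost by at most $2\tau^2m/D$. The total cost is thus of order $\tau^2L\int ds/s\approx\tau^2L^2$, so $\tau\approx1/L$ suffices. A fraction $(c/L)^m$ of the tasks passes this test. Requiring each task to fit the target itself to accuracy $\sqrt\varepsilon$ would leave only a fraction of about $\varepsilon^{m/2}$. The proof is in Appendix B.

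**Theorem 5.2 (Lower bound).** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$, and suppose*
$$1\le\gamma\le\varepsilon^2\Big(\frac{cL}{\log L}\Big)^m .$$
*Then w.h.p. $\mathcal E(\pi,x_0)>\varepsilon$ for every order $\pi$ and every start with $\|x_0\|^2\le\gamma$.*

**Outline of Proof of Theorem 5.2.** There are $e^{\Theta(p\log p)}$ orders, too many for a direct union bound. We show that any order is tracked by a schedule that fits short windows of tasks concurrently, and there are only $e^{O(p)}$ such schedules. A successful order must have a small planning cost. Along every window schedule, however, the cost grows multiplicatively over about $L$ time scales. The proof is in Appendix C.

Both theorems are uniform in $x_0$, so they also apply when the memory was used in earlier training. For large $m$, they show that the single quantity $\lambda=\gamma^{1/m}$ governs the best order. If $\lambda\ge C$, $m\ge\lambda^2$ and $\|x_0\|^2\le\gamma$, then w.h.p.
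$$e^{-C\lambda\log\lambda}\le\min_\pi\mathcal E(\pi,x_0)\le e^{-c\lambda}.\tag{3}$$

### 5.2 Comparison with Joint Training and with the Default Order

**Theorem 5.3 (Sharp threshold).** *Fix $\eta\in(0,1)$, let $\gamma$ be large enough in terms of $\eta$, and put $m^*=\log\gamma/\log\log\gamma$. The following hold w.h.p., for all starts with $\|x_0\|^2\le\gamma$.*

1. *If $m\le(1-\eta)m^*$, an order computed from the memory alone in polynomial time has $\mathcal E\le(1+\eta)/\gamma$.*
2. *If $m\ge(1+\eta)m^*$, every order has $\mathcal E\ge\exp\big(-(\log\gamma)^{1-\eta/3}\big)$.*

Below the threshold, sequential rehearsal matches joint training. Above it, the error does not decay like any power of $\gamma$. For still larger $m$, the order stops mattering.

**Theorem 5.4 (All orders agree).** *Let $\gamma>0$ and suppose $r:=\log(m(2+\gamma))/m\le c$. Let $x_0$ be independent of the memory given the tasks, with $\|x_0\|^2\le B$. Then w.h.p.*
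$$\max_\pi\Big|\mathcal E(\pi,x_0)-1-(\|x_0\|^2-1)e^{-\gamma}\Big|\le C(1+B)\sqrt r\,\log(1/r).$$

The independence condition is the fresh-memory assumption of Deng et al. Theorems 5.3 and 5.4 are proved in Appendices D and E.

## 6. Implications for Rehearsal Design

**Small memories.** Deng et al. assume $M<p$. In that regime, Theorem 5.4 and (1) show that reordering a sweep improves on their default by at most $O\big((1+B)\,m^{-1/2}\log^{3/2}m\big)$. This holds for any ordering rule, including rules based on gradient similarity.

**Large memories.** When $M\gg p$, the way the memory is divided matters. For the same $M$, small blocks allow the order to reach the error of joint training, while large blocks keep every order at the error floor.

**Limitations.** Our results concern one sweep, Gaussian features and tasks, and the limit $p\to\infty$ taken first. The construction needs $M$ to be a large multiple of $p$, and its constants are not optimized. A factor $\log\lambda$ separates the exponents in (3). Because of the factor $\varepsilon^2$, Theorem 5.2 does not determine the memory needed as $\varepsilon\to0$ with $m$ fixed.

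## 7. Conclusion

We studied how far sequential rehearsal can be improved through its order alone. Backward planning matches joint training when fewer than about $\log\gamma/\log\log\gamma$ samples are stored per task, and no order does so beyond that point. Extending this picture to repeated sweeps and anisotropic features remains open.

# Supplementary Materials

## A. Supporting Lemmas

We use the following standard facts.

- **(F1)** If $\rho\in\mathbb R^k$ is Gaussian with any mean and covariance $\succeq sI$, then $\Pr(\|\rho\|^2\le tsk)\le(et)^{k/2}$. This is Markov's inequality applied to $\exp(-\|\rho\|^2/(2ts))$.
- **(F2)** Let $X\in\mathbb R^{p\times k}$ be standard Gaussian, with $k\le p$. Its singular values lie within $\sqrt k+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$. For $0\preceq\Sigma\preceq I$, we have $\|\Sigma^{1/2}X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt k+t$, except with probability $e^{-t^2/2}$ (Gordon, 1985; Davidson and Szarek, 2001).
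- **(F3)** $|\chi_k^2-k|\le2\sqrt{kt}+2t$, except with probability $2e^{-t}$ (Laurent and Massart, 2000).
- **(F4)** If $f$ is $\ell$-Lipschitz on $SO(p)^k$ in the Frobenius metric, then under Haar measure $\Pr(f\ge\mathbb Ef+t)\le e^{-(p-2)t^2/(24\ell^2)}$ (Meckes, 2019, Theorem 5.17).
- **(F5)** The unit sphere of $\mathbb R^d$ has a net of at most $5^d$ points such that $\|A\|\le2\max_{a\in\text{net}}\|Aa\|$ for every linear map $A$. For a uniformly random projection $P$ of rank $k$ in $\mathbb R^p$ and a unit vector $a$, we have $\mathbb E\exp\big(cp(\|Pa\|-\sqrt{k/p})^2\big)\le2$ (Vershynin, 2018, Chapters 4 and 5).

For a set $W$ of tasks, stack their data into $X_W$ and $g_W$. Define $P_W,Q_W,\zeta_W,\Phi_W$ as for a single task, so that $\Phi_W$ fits $W$ concurrently. Then
$$\|\Phi_W(x)\|^2=\|x\|^2-\|P_Wx\|^2+\|\zeta_W\|^2.\tag{4}$$

Fix $\omega\in(0,1)$. Let $h$ be the largest even integer not exceeding $\omega p/m$, and let $b=hm$. A *window* is a set of at most $h$ tasks. It is *full* if it has exactly $h$. Let $R$ be any fixed number with
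$$R\ge\frac{2+\log(1+\gamma/\omega)}m.\tag{5}$$
For large $p$, the number of windows is at most $(e(N+h)/h)^h\le e^{Rb}$. In Lemmas A.1–A.3, we assume that $\theta:=\sqrt{\omega(1+R)}$ is below a small absolute constant.

**Lemma A.1.** *W.h.p., the following hold for every window $W$ and every ordering of its tasks.*

1. *The matrix $X_W^\top X_W/p-I$ and its strictly block upper triangular part $U_W$ have norm at most $C\theta$.*
2. *$\big|\|g_W\|^2-m|W|\big|\le Cb(\sqrt R+R)$.*

*In particular, $\|\zeta_W\|^2$ and $\sum_{j\in W}\|\zeta_j\|^2$ are at most $C\theta^2$.*

*Proof.* There are at most $e^{H_k}$ sets of at most $k$ tasks, where $H_k=k\log(e(N+k)/k)$. For each $k\le h$, apply (F2) to all these sets with $t^2=4H_k$. The total failure probability is at most $2\sum_ke^{-H_k}=o(1)$.

If $k=\lceil h2^{-i}\rceil\ge2$, then $k\le2h2^{-i}$ and $H_k\le km(R+i)$. So every set $W'$ of at most $k$ tasks satisfies
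$$\|X_{W'}^\top X_{W'}/p-I\|\le C\sqrt{\omega2^{-i}(1+R+i)}.\tag{6}$$
The case $i=0$ is the first bound in part 1.

Now bisect the ordered window repeatedly. This writes $U_W$ as a sum over levels $i\ge0$. The term at level $i$ is block diagonal, and each block is an off-diagonal corner of a matrix in (6). Summing (6) over $i$ gives $\|U_W\|\le C\theta$.

Given the tasks, the coordinates of $g_W$ are independent centered Gaussians with variances $\|\xi_j\|^2+\sigma^2$. W.h.p. these variances are all $1+o(1)$. Part 2 follows from (F3) with $t=2Rb$ and a union bound over windows. ∎

The next lemma shows that the order inside a window has little effect.

**Lemma A.2.** *Assume the event of Lemma A.1. Cut a sequence of distinct tasks into $k$ consecutive windows. Let $F$ fit the tasks one by one, and let $\widetilde F$ fit the windows one by one. Then for all $x$,*
$$\|F(x)-\widetilde F(x)\|^2\le C\theta^2(\|x\|^2+k\theta^2).$$
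*Every point visited by either procedure has squared norm at most $\|x\|^2+Ck\theta^2$.*

*Proof.* The last claim follows from (4).

Suppose the sequential procedure enters a window $W$ at $x'$ and leaves it at $x''$. Write its step on task $j$ as $X_ja_j/\sqrt p$, and stack the vectors $a_j$ into $a$. Each task is fitted exactly at its own step, so only later steps contribute to its final residual:
$$X_W^\top x''-g_W=\sqrt p\,U_Wa .$$
Since $x''-x'$ lies in the range of $P_W$, we have $\Phi_W(x'')=\Phi_W(x')$. Hence $\Delta_W:=x''-\Phi_W(x')$ lies in the range of $P_W$. By Lemma A.1, $\|\Delta_W\|^2$ is at most $C\theta^2$ times the sum of the squared step lengths in $W$.

Across this window, the difference $d$ between the two procedures becomes $Q_Wd+\Delta_W$. The two terms are orthogonal, so
$$\|F(x)-\widetilde F(x)\|^2\le\sum_W\|\Delta_W\|^2 .$$
A single step from a point $x_j$ equals $\zeta_j-P_jx_j$. By (4), $\sum_j\|P_jx_j\|^2\le\|x\|^2+\sum_j\|\zeta_j\|^2$. The squared step lengths therefore sum to at most $2\|x\|^2+Ck\theta^2$. ∎

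We next show that no order can keep the model far from $u$.

**Lemma A.3.** *Let $R\ge1$, $\Lambda_0=80^2e^{2R}$ and $k_0=\lceil\Lambda_0p/b\rceil$. The following hold w.h.p.*

1. *$\|Q_{W_1}\cdots Q_{W_{k_0}}\|\le1/2$ for all disjoint full windows $W_1,\dots,W_{k_0}$.*
2. *For every order and every $x_0$, the point $x$ reached after $sp$ samples satisfies*
$$\|x\|^2\le CRe^{2R}+C\|x_0\|^2\exp(-cse^{-2R}).$$

*In particular, $\|x\|^2\le CRe^{2R}$ when $\|x_0\|^2\le\gamma$ and $s\ge\gamma/3$.*

*Proof.* Fix the windows and a unit vector $a$. Then $\|Q_{W_1}\cdots Q_{W_{k_0}}a\|^2$ is a product of $k_0$ independent $\mathrm{Beta}(\frac{p-b}2,\frac b2)$ variables. The $t$-th moment of each is
$$\prod_{i=1}^{b/2}\frac{p-2i}{p-2i+2t}\le\Big(\frac p{2t}\Big)^{b/2}.$$
Take $t=k_0b\ge\Lambda_0p$. The product exceeds $1/16$ with probability at most $(16/\sqrt{2\Lambda_0})^{k_0b}$. There are at most $e^{Rk_0b}5^p\le(5e^R)^{k_0b}$ choices of windows and net points. The total failure probability is at most $2^{-k_0b/2}$, and (F5) gives part 1.

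By part 1 and Lemma A.2, any stretch of $k_0h$ tasks maps $x$ to a point of norm at most $\frac34\|x\|+C\sqrt{R\Lambda_0}$. Iterate this bound, and use the last claim of Lemma A.2 on the final incomplete stretch. This gives part 2. The final claim follows from $\gamma\exp(-c\gamma e^{-2R})\le Ce^{2R}$. ∎

The last lemma describes how the planning cost changes. It holds for any choice of origin.

**Lemma A.4.** *Let $F$ be a composition of fits, and let $y,\Sigma$ correspond to $(F,v)$.*

1. *Let $\Phi(x)=Qx+\zeta$ be the fit to $X^\top x=g$, and let $\rho=X^\top y-g$. Then*
$$V(F\circ\Phi,v)=V(F,v)+\rho^\top(X^\top\Sigma X)^{-1}\rho-\|\zeta\|^2 .$$
2. *If $v=(1-\kappa)v'$ with $0\le\kappa<1$, then $V(F,v)\ge V(F,v')+\kappa\big(V(F,v)-\|y\|^2\big)$.*
3. *$D(F,v)$ is nondecreasing in $v$, and $D(F,v)\ge pv/(1+v)$.*

*Proof.* The objective in (2) is $J(x)=V(F,v)+(x-y)^\top\Sigma^{-1}(x-y)$. By (4), the objective for $F\circ\Phi$ is $J(\Phi(x))-\|\zeta\|^2+\|(I-Q)x\|^2$. Its minimum equals $\min\{J(x):X^\top x=g\}-\|\zeta\|^2$, which gives part 1. For part 2, evaluate the objective with tolerance $v'$ at $y$. Part 3 follows from the definition of $\Sigma$ and from $\|A\|\le1$. ∎

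## B. Proof of Theorem 5.1

Condition on $\hat w$, with $\|\hat w-u\|\le1$. Let $F_k,A_k,V_k,y_k,\Sigma_k,D_k$ be the planning quantities after $k$ acceptances, so that $V_0=0$. Relabel the accepted tasks $1,2,\dots$ in order of acceptance. Then $A_k=Q_1\cdots Q_k$.

We analyze a modified algorithm. It has an infinite pool, and once the cost exceeds $1$ it accepts all further tasks without testing. We will show that w.h.p. neither modification is used.

**Step 1: the law of an accepted task.** Suppose the tests are still active. Then $\|y_k\|^2\le V_k\le1$, so $\|\hat w+y_k-u\|\le2$.

Given its ground truth $w^*$, a candidate's residual has i.i.d. centered Gaussian coordinates. Their variance $\|\hat w+y_k-w^*\|^2+\sigma^2$ is at most $10$ with probability $1-o(1)$. In that case each coordinate lies in $[-\tau,\tau]$ with probability at least $0.23\tau$, since $\tau\le1$.

The two matrix tests hold with probability $1-o(1)$. For the first, $X^\top\Sigma_kX$ has mean $D_kI$, its entries have variance at most $2D_k$, and $D_k\ge pv/2\to\infty$. The second is the case $\Sigma=I$. So for large $p$, a candidate is accepted with probability at least $(\tau/5)^m$.

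Now condition instead on a feature matrix $X$ that passes the third test. The residual is then Gaussian with covariance $\delta^2X^\top X/p+\sigma^2I\succeq I/2$. By (F1), it passes the first test with probability at most $(2e\tau^2)^{m/2}$. Bayes' rule gives the following property.

> (∗) Given the past, the next accepted matrix $X_{k+1}$ has density at most $12^m$ with respect to the standard Gaussian law.

This also holds when the tests are inactive.

**Step 2: $A_k$ has many small singular values.** Fix $d$ with $pv\le d\le p$, and fix a $d$-dimensional subspace $S_0$. Let $S_k=A_k^{-1}(S_0)$, and let $\Pi_k$ be the orthogonal projection onto $S_k$. Then
$$S_{k+1}=(S_k\cap\ker P_{k+1})\oplus\operatorname{range}P_{k+1},\tag{7}$$
so $\dim S_k=d$ almost surely.

For a unit vector $a\in S_0$, put $a_k=\Pi_kA_k^\top a$. By (7), $a_{k+1}$ is the projection of $a_k$ onto $S_k\cap\ker P_{k+1}$. This space is the orthogonal complement in $S_k$ of the column span of $\Pi_kX_{k+1}$. Hence
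$$\|a_{k+1}\|^2\le\|a_k\|^2-\frac{\|X_{k+1}^\top a_k\|^2}{\|\Pi_kX_{k+1}\|^2}.$$

Call the step *poor* if $\|X_{k+1}^\top a_k\|^2<c_1m\|a_k\|^2$ or $\|\Pi_kX_{k+1}\|^2>2d$. Under the Gaussian law, (F1) and (F2) bound the probability of this by $(ec_1)^{m/2}+o(1)$. This is at most $200^{-m}$ for a small absolute constant $c_1$. By (∗), the true conditional probability is at most $16^{-m}$.

At least half of the first $k$ steps are therefore poor with probability at most $2^k16^{-mk/2}\le2^{-mk}$. Each step that is not poor multiplies $\|a_k\|^2$ by at most $1-c_1m/(2d)$. We now use $A_kS_k\subseteq S_0$ and the net in (F5) to obtain
$$\|A_k\Pi_k\|^2\le4\exp\Big(-\frac{c_1km}{4d}\Big),\quad\text{except with probability }5^d2^{-mk}.\tag{8}$$

Choose $C_1=16/c_1$, and let $d_k=\min\{p,\lfloor km/(C_1L)\rfloor\}$. Apply (8) with $d=d_k$ for each $k\le K$ such that $d_k\ge pv$. There are $O(p)$ such $k$, and each fails with probability at most $2^{-pv}$. So w.h.p., for all these $k$, the matrix $A_k$ has $d_k$ singular values at most $v$, and thus $D_k\ge d_k/2$. Since also $D_k\ge pv/2$ and $d_K=p$, we get
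$$D_k\ge c\Big(pv+\frac{km}L\Big)\quad\text{for all }k\le K,\qquad\|A_K\|\le v.\tag{9}$$

**Step 3: the cost stays below $1$.** While the tests are active, Lemma A.4 gives $V_{k+1}\le V_k+2\tau^2m/D_k$. By (9),
$$\sum_{k<K}\frac{2\tau^2m}{D_k}\le C\tau^2L\log(1+2C_1/v)\le C\tau^2L^2=Cc_2^2 .$$
Choose $c_2\le1$ so that this is at most $1$. By induction, $V_k\le1$ for all $k\le K$, and the tests stay active.

**Step 4: the pool is large enough.** By Step 1, the number of scanned tasks is stochastically dominated by a sum of $K$ independent geometric variables of mean $(5/\tau)^m$. W.h.p. it is at most $2K(5/\tau)^m$. These tasks hold at most $(CL)^{m+1}p$ samples. This is at most $\gamma_0p/2$ when $L=c\lambda_0$ with $c$ small. So w.h.p. the modified algorithm agrees with Algorithm 1.

**Step 5: the sweep reaches the target.** We have $\gamma^{1/m}\le\lambda_0^4$, so (5) holds with $\omega=1/\lambda_0$ and $R=3+5\log\lambda_0$. For $\lambda_0\ge C$, the quantity $\theta$ is small. By Step 4, the planned list begins after at least $\gamma p/3$ samples. Lemma A.3 then shows that the sweep enters the list within distance $C\lambda_0^6$ of $\hat w$, for every permitted $x_0$.

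Call this entry point $x$, in coordinates centered at $\hat w$. Since $V_K\le1$, we have $\|F_K(y_K)\|\le\sqrt v$ and $\|y_K\|\le1$. Therefore, for $\lambda_0\ge C$,
$$\|w_T-\hat w\|\le\|F_K(y_K)\|+\|A_K\|\,\|x-y_K\|\le\sqrt v+Cv\lambda_0^6\le2\sqrt v .\qquad∎$$

## C. Proof of Theorem 5.2

The origin is now at $u$. We choose a large absolute constant $C_3$ first, then the constant $c=c_0$ of the theorem, and finally $\varepsilon_0$. Set
$$\omega=\varepsilon^2,\qquad R=3+\log\frac{c_0L}{\log L},\qquad k_1=\lceil\varepsilon^{1/4}/\omega\rceil,\qquad K=\lfloor\varepsilon^{1/8}/\omega\rfloor,\qquad\alpha=\frac{C_3R^2}L .$$
The hypothesis on $\gamma$ implies (5). For small $\varepsilon_0$, we have $1\le R\le\log L$, $\alpha\le1$ and $\theta^2\le2\varepsilon^2\log L$.

Define tolerances by $v_k=\varepsilon^{1/2}$ for $k\le k_1$, and $v_k=(1-\alpha/k)v_{k-1}$ for $k>k_1$. Since $\sum_{k_1<k\le K}1/k\le L/8$, we have $v_K\ge\varepsilon^{3/4}\ge4\varepsilon$.

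A *chain* of length $k$ is a sequence $W_1,\dots,W_k$ of disjoint full windows. Its map is $F_k=\Phi_{W_1}\circ\cdots\circ\Phi_{W_k}$, with linear part $A_k$. Thus $W_1$ is fitted last. There are at most $e^{Rkb}$ chains of length $k$.

**Step 1: a successful order gives a chain of small cost.** Assume the events of Lemmas A.1 and A.3, and suppose $\mathcal E(\pi,x_0)\le\varepsilon$ with $\|x_0\|^2\le\gamma$. The last $Kh$ tasks of $\pi$ hold at most $\varepsilon^{1/8}p\le M/2$ samples. Cut them into a chain, and let $x$ be the point at which the sweep enters them.

Lemma A.3 gives $\|x\|^2\le CRe^{2R}\le CL^3$. Lemma A.2 then gives
$$\|F_K(x)\|^2\le2\varepsilon+C\varepsilon^2L^4\le v_K .$$
Evaluating (2) at $x$, we obtain
$$V(F_K,v_K)\le CRe^{2R}.\tag{10}$$
We will show that w.h.p. no chain satisfies (10).

**Step 2: every chain has few free directions.** We claim that w.h.p., for every chain of length $k\in[k_1,K]$,
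$$D(F_k,\varepsilon^{1/2})\le11kb/L.\tag{11}$$

Fix the chain. Put $v=\varepsilon^{1/2}$ and $d=\lceil8kb/L\rceil+b+1<p$. Fix a $d$-dimensional subspace $S_0$, and define $S_i=A_i^{-1}(S_0)$ and $\Pi_i$ as in (7).

For a unit vector $a\perp S_0$, let $a_i$ be the point of smallest norm in $A_i^{-1}(a+S_0)$. This set is almost surely a translate of $S_i$. With $X=X_{W_i}$, the point $a_i$ is the smallest element of $a_{i-1}+S_{i-1}$ that lies in $\ker X^\top$. Hence
$$\|a_i\|^2=\|a_{i-1}\|^2+a_{i-1}^\top X(X^\top\Pi_{i-1}X)^{-1}X^\top a_{i-1}.$$
Condition on the earlier windows. Because $a_{i-1}\perp S_{i-1}$, the vector $X^\top a_{i-1}$ is independent of the Wishart matrix $X^\top\Pi_{i-1}X$. The inverse of that matrix has mean $I/(d-b-1)$. It follows that
$$\mathbb E\|a_k\|^2=\Big(1+\frac b{d-b-1}\Big)^k\le e^{L/8}.$$

Let $G$ be the matrix that vanishes on $S_0$ and sends each vector $a$ of an orthonormal basis of $S_0^\perp$ to its $a_k$. Put $A'=(I-\Pi_0)A_k$. Then $A'G=I-\Pi_0$ and $A'^\top A'\preceq A_k^\top A_k$. Therefore
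$$D(F_k,v)\le\operatorname{tr}(I+A'^\top A'/v)^{-1}=\min_H\big\{\|I-A'H\|_F^2+v\|H\|_F^2\big\}\le d+v\|G\|_F^2 .$$
Since $kb\ge\varepsilon^{1/4}p/2$, this gives $\mathbb ED(F_k,v)\le d+p\varepsilon^{3/8}\le10kb/L$.

Write each $Q_{W_i}$ as a fixed projection conjugated by an independent Haar rotation. The function $s\mapsto v/(v+s^2)$ is $v^{-1/2}$-Lipschitz, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. So $D(F_k,v)$ is $2\sqrt{kp/v}$-Lipschitz in the rotations. By (F4), inequality (11) fails with probability at most $e^{-c_\varepsilon p^2}$, where $c_\varepsilon>0$ does not depend on $p$. There are only $e^{O(p)}$ chains, which proves the claim.

**Step 3: every chain has many costly steps.** Fix a chain, and let $y,\Sigma,D$ correspond to $(F_{k-1},v_k)$. Write $X=X_{W_k}$ and $\rho=X^\top y-g_{W_k}$. Call step $k$ *costly* if
$$\|\rho\|^2\ge e^{-2R-6}\,b\,(1+\|y\|^2)\qquad\text{and}\qquad\|X^\top\Sigma X\|\le C(D+Rb).\tag{12}$$
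Condition on the data of $W_1,\dots,W_{k-1}$. By (F2), the second inequality fails with probability at most $e^{-(R+2)b}$.

For the first, consider the event that every $j\in W_k$ satisfies $\|\xi_j\|^2\ge3\delta^2/4$ and $|\langle y,\xi_j\rangle|\le\|y\|/4$. It fails with probability at most $Che^{-cp}\le e^{-(R+2)b}$. Given tasks in this event, the coordinates of $\rho$ are independent Gaussians with variances
$$\|y-\xi_j\|^2+\sigma^2\ge(1+\|y\|^2)/2 .$$
By (F1), the first inequality in (12) then fails with probability at most $e^{-(R+2)b}$.

So each step fails to be costly with conditional probability at most $3e^{-(R+2)b}$. Let $n(k)$ be the number of costly steps among the first $k$. Summing over the possible sets of failing steps gives
$$\Pr\Big(n(k)<\frac k{R+2}\Big)\le6^ke^{-(R+1)kb}.$$
Take a union bound over the $e^{Rkb}$ chains of each length $k\le K$. W.h.p., every chain has $n(k)\ge k/(R+2)$ for every $k\le K$. Summation by parts then gives
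$$\sum_{\substack{k_1<k\le K\\k\text{ costly}}}\frac1k\ \ge\ -1+\sum_{k_1<k<K}\frac{n(k)}{k(k+1)}\ \ge\ \frac L{30R}.\tag{13}$$

**Step 4: the cost grows multiplicatively.** Let $k>k_1$ be costly. By (11) and Lemma A.4(3), $D\le11kb/L$. We also have $Rb\le kb/L$. So (12) gives, for an absolute constant $c_4$,
$$\rho^\top(X^\top\Sigma X)^{-1}\rho\ \ge\ \frac{c_4e^{-2R}L}k(1+\|y\|^2)\ \ge\ \frac\alpha k(1+\|y\|^2).\tag{14}$$
The last inequality requires $C_3R^2e^{2R}\le c_4L^2$. Since $Re^R\le e^3c_0L$, it holds when $c_0$ is small in terms of $C_3$.

Put $Z_k=1+V(F_k,v_k)$, $Z'=1+V(F_{k-1},v_k)$ and $\kappa=\alpha/k$. Lemma A.4(2) gives
$$Z'\ge Z_{k-1}+\kappa(Z'-1-\|y\|^2)\ge Z_{k-1}.$$
Combining this with Lemma A.4(1), inequality (14) and $Z_{k-1}\ge1$, we get
$$Z_k\ge Z_{k-1}+\kappa Z'-\|\zeta_{W_k}\|^2\ge(1+\kappa)(1-\|\zeta_{W_k}\|^2)Z_{k-1}.$$
At every other step, the same lemma gives $Z_k\ge(1-\|\zeta_{W_k}\|^2)Z_{k-1}$.

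By Lemma A.1, $\sum_{k\le K}\|\zeta_{W_k}\|^2\le CR\varepsilon^{1/8}\le1/2$. Using $1+\kappa\ge e^{\kappa/2}$ and (13), we conclude that every chain satisfies
$$Z_K\ge\frac12\exp\Big(\frac{\alpha L}{60R}\Big)=\frac12e^{C_3R/60}.$$
For a large absolute constant $C_3$, this contradicts (10). ∎

## D. Proof of Theorem 5.3 and Equation (3)

**Least squares.** Let $X$ collect the features of a fixed set of tasks holding $(\gamma_1+o(1))p$ samples, where $\gamma_1>1$. Let $\hat w$ be the least-squares fit to their data.

Given $X$, the vectors $g_j$ are independent centered Gaussians. Their covariances $\delta^2X_j^\top X_j/p+\sigma^2I$ are all within $o(1)$ of $I$ w.h.p. So $\hat w-u$ is a centered Gaussian whose covariance lies between $(1\pm o(1))(XX^\top)^{-1}$. The inverse Wishart matrix $(XX^\top)^{-1}$ has norm $O(1/p)$ by (F2), and its trace tends to $1/(\gamma_1-1)$ by the Marchenko–Pastur law. Hence $\|\hat w-u\|^2\to1/(\gamma_1-1)$ in probability.

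**Part 1.** Reserve a pool with $\gamma_0=\gamma^{1-\eta/2}$, and let $\hat w$ be the least-squares fit to the rest of the memory. Then $\hat w$ is independent of the pool, and $\|\hat w-u\|^2\to1/(\gamma-\gamma_0-1)$.

Since $m\le(1-\eta)m^*$, we have $\lambda_0\ge(\log\gamma)^{1+\eta/2}$ for large $\gamma$. Theorem 5.1 then gives $\|w_T-\hat w\|\le1/\gamma$. The triangle inequality yields $\mathcal E\le(1+\eta)/\gamma$ for large $\gamma$. The computation consists of one least-squares fit and at most $N$ rounds of matrix operations.

**Part 2.** Take $L=(\log\gamma)^{1-\eta/3}$. The hypothesis of Theorem 5.2 reads
$$\log\gamma+2L\le m\log(cL/\log L).$$
As $\gamma\to\infty$, the left side is $(1+o(1))\log\gamma$. The right side is at least $\big((1+\eta)(1-\eta/3)-o(1)\big)\log\gamma$. Since $(1+\eta)(1-\eta/3)>1$, the hypothesis holds for large $\gamma$. ∎

**Equation (3).** If $m\ge\lambda^2$, then $\gamma^{1/(m+1)}\ge\lambda/2$. Theorem 5.1 with $\hat w=u$ gives the upper bound. For the lower bound, take $L=C'\lambda\log\lambda$. For large $\lambda$ we have $L\le m$, so $\varepsilon^{2/m}\ge e^{-2}$. The hypothesis $\lambda\le\varepsilon^{2/m}cL/\log L$ of Theorem 5.2 then holds when $C'$ is a large absolute constant. ∎

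## E. Proof of Theorem 5.4

Take $\omega=1/m$. Condition (5) holds with $R=2r$, and hence also with $R=1$. In both cases $\theta\le C\sqrt r$. We apply Lemmas A.1 and A.2 with $R=2r$, and Lemma A.3 with $R=1$. In particular, every point of every sweep has squared norm at most $C(1+B)$.

**Step 1: reduction to a window schedule with a fixed start.** Let $\Lambda=C_4\log(1/r)$, for a large absolute constant $C_4$. If $\gamma\le\Lambda$, define the *tail* to be the whole sweep, and put $\tilde x_0=x_0$. Otherwise, let the tail be the last $\lceil\Lambda p/m\rceil$ tasks, and put $\tilde x_0=0$.

Cut the tail into consecutive windows $W_1,\dots,W_k$, now indexed forward in time. All are full except possibly the first, and $k\omega\le2\Lambda$. Put $\tilde x_i=\Phi_{W_i}(\tilde x_{i-1})$.

If $\gamma>\Lambda$, Lemma A.3(1) gives $\|Q_{W_k}\cdots Q_{W_1}\|\le r$. So replacing the true entry point of the tail by $0$ changes the output of the window schedule by at most $Cr\sqrt{1+B}$. In both cases, Lemma A.2 gives $\|\tilde x_i\|^2\le C(1+B)$ for all $i$, and
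$$\big|\mathcal E(\pi,x_0)-\|\tilde x_k\|^2\big|\le C(1+B)\sqrt{r\Lambda}.\tag{15}$$

**Step 2: all window schedules behave typically.** Let $\omega_i=m|W_i|/p$ and $q_i=\|P_{W_i}\tilde x_{i-1}\|^2/\|\tilde x_{i-1}\|^2$. If $\tilde x_{i-1}=0$, define $q_i$ with a fixed unit vector in its place.

For a fixed sequence of windows, $P_{W_i}$ is independent of $\tilde x_0,\dots,\tilde x_{i-1}$. By (F5) and Markov's inequality,
$$\sum_i(\sqrt{q_i}-\sqrt{\omega_i})^2\le Crk\omega,$$
except with probability $2^ke^{-4rkb}$. There are at most $e^{2rkb}$ sequences, so w.h.p. this holds for all of them. The Cauchy–Schwarz inequality and Lemma A.1 give, respectively,
$$\sum_i|q_i-\omega_i|\le C\Lambda\sqrt r,\qquad\sum_i\big|\|\zeta_{W_i}\|^2-\omega_i\big|\le C\Lambda\sqrt r.\tag{16}$$

**Step 3: solving the recursion.** By (4),
$$\|\tilde x_i\|^2-1=(1-\omega_i)(\|\tilde x_{i-1}\|^2-1)+(\omega_i-q_i)\|\tilde x_{i-1}\|^2+\big(\|\zeta_{W_i}\|^2-\omega_i\big).$$
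Also, $\prod_i(1-\omega_i)=e^{-\min(\gamma,\Lambda)}+O(\Lambda\omega)$. Iterating and using (16), we get
$$\|\tilde x_k\|^2=1+(\|\tilde x_0\|^2-1)e^{-\min(\gamma,\Lambda)}+O\big((1+B)\Lambda\sqrt r\big).$$
If $\gamma\le\Lambda$, the theorem now follows from (15). If $\gamma>\Lambda$, it follows in the same way, because $e^{-\gamma}\le e^{-\Lambda}\le r$. ∎
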